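\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\setlist[enumerate]{label=(\Roman*)}

\title{Dividend restrictions, capital injection and bankruptcy\\ for L\'evy surplus processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The owner of a company may pay dividends only above a given \emph{dividend payout barrier}, may inject capital at a proportional cost, and may let the company go bankrupt. Lindensj\"o and Lindskog solved this problem for a Wiener process with drift. We consider any L\'evy process with non-monotone paths and integrable positive part, with jumps allowed in both directions. We prove three results. (i) A sufficiently high payout barrier makes capital injection worthless if and only if the process creeps downwards. (ii) If the payout barrier is at least an explicit level, it is optimal to reflect the surplus at that barrier and to cover deficits up to a depth given by a scalar equation. This needs no condition on the shape of the L\'evy measure. (iii) If the discount rate plus the tail of the downward jumps is log-convex, a strategy of the same form is optimal for every payout barrier. Dividends are then paid at the larger of the payout barrier and an optimal barrier of the unregulated company.
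\end{abstract}

\section{Introduction}
In De Finetti's approach to insurance risk, a company is valued by the discounted cash flow that its owner can obtain from it. Three features of real companies affect this value: they can raise equity, they can go bankrupt, and a regulator may forbid dividends when their surplus is low. L{\o}kka and Zervos \cite{LZ} combined the first two features and Paulsen \cite{Pa} the last two.

Lindensj\"o and Lindskog \cite{LL} combined all three, for a Wiener process with drift. By their Theorem 4.1, the owner pays dividends at a barrier and either always or never rescues the company. Moreover, a sufficiently high dividend payout barrier $b_r$ leads the owner never to rescue it. They propose other surplus processes as a topic for further research. With jumps, deficits come in different sizes, and the owner may wish to cover only some of them.

The contribution of the present paper is to extend their theorem to L\'evy processes with non-monotone paths and integrable positive part.
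\begin{itemize}
\item Heavy regulation ends capital injection if and only if the process creeps downwards. Thus the main economic conclusion of \cite{LL} holds whenever there is a Gaussian component, and it fails in the Cram\'er--Lundberg model.
\item For $b_r$ at least an explicit level $b^{**}$, we solve the problem with no further assumption. This is so even though the unregulated problem need not have a solution of barrier type.
\item Under a log-convexity condition on the downward jumps alone, we solve the problem for every $b_r\ge0$. This contains the solution in \cite{LL}, and the unregulated solution in \cite{GK} for spectrally negative processes with a log-convex tail.
\end{itemize}

Section \ref{s:lit} discusses earlier work and Section \ref{s:setup} sets up the problem. Section \ref{s:restr} treats two restricted problems. The main result, Theorem \ref{main}, is in Section \ref{s:main}, followed by examples. Section \ref{s:concl} concludes, and the appendix contains the remaining proofs.

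\subsection{Previous literature}\label{s:lit}
For diffusions, the alternative of \cite{LZ} is extended in \cite{ZY}, and it is studied for absolutely continuous dividends in \cite{GMRR}. A recent diffusion model with a zone in which dividends are forbidden is \cite{AWZ}.

When injections are compulsory and there is no regulation, a double barrier strategy is optimal. This is proved in \cite{APP} for spectrally negative processes and by Noba \cite{No} for two-sided jumps, under a regularity condition. Our level $b^{**}$ is Noba's optimal barrier, and we use the same decomposition of the reflected path into cycles.

The closest work with jumps and optional bankruptcy is by Gajek and Kuci\'nski \cite{GK}. Strategies that cover only small deficits are taken from there; see also \cite{AGLW,AGAS}. Loeffen and Palmowski \cite{LP} extend \cite{GK} to an injection cost that is higher below zero, a feature we do not consider. These papers have no upward jumps and no payout barrier. The general optimality results among them use scale functions and a log-convex L\'evy tail, a condition that goes back to \cite{LR}.

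We do not use scale functions in the proofs. The proof of Theorem \ref{fixedtau} is a version of the subgradient method of singular control, cf.\ \cite{BR}. In Lemma \ref{smooth} we divide an integro-differential equation by a shifted tail and examine a zero of its solution. For spectrally negative processes this device appears in \cite[Theorem 2]{LP}.

\section{Problem formulation and preliminaries}\label{s:setup}
Let $Y$ be a L\'evy process relative to a filtration satisfying the usual conditions, with $Y_0=0$, Gaussian coefficient $\sigma\ge0$ and L\'evy measure $\Pi$. We assume throughout that
\begin{equation}\label{standing}
\E(Y_1^+)<\infty\quad\text{and the paths of $Y$ are not monotone.}
\end{equation}
Given accumulated injections $C$ and dividends $D$, the surplus and the bankruptcy time are
\[
X_t=x+Y_t+C_t-D_t,\qquad \tau=\inf\{t\ge0:X_t<0\}.
\]
We allow any $x\in\R$ and put $X_{0-}=x$ and $\Delta Y_0=0$. The surplus at time $t$ before the owner reacts is $X_t^\circ=X_{t-}+\Delta Y_t$. Time integrals without limits are over $[0,\infty)$ and include any atom at $0$. Terms with a factor $e^{-\alpha\rho}$ vanish on $\{\rho=\infty\}$. Fix a discount rate $\alpha>0$ and an injection cost $k>1$.

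\begin{defi}
For $b_r\ge0$, the set $\mathcal A(x,b_r)$ of \emph{admissible} strategies consists of the pairs $(C,D)$ of adapted, non-decreasing, right-continuous processes with $C_{0-}=D_{0-}=0$ that are constant on $[\tau,\infty)$ and satisfy $\E\int e^{-\alpha t}dC_t<\infty$ and
\begin{equation}\label{payout}
\int 1_{\{X_t<b_r\}}\,dD_t=0\quad\text{a.s.}
\end{equation}
\end{defi}

The main problem is
\begin{equation}\label{problem}
V(x;b_r)=\sup_{(C,D)\in\mathcal A(x,b_r)}J(x;C,D),\qquad
J(x;C,D)=\E\int e^{-\alpha t}(dD_t-k\,dC_t).
\end{equation}
The supremum is also taken over the filtered space. The optimal strategies found below are functionals of $Y$, so they are optimal on every such space. We write $G(x;b_r)$ for the supremum over strategies with $C=0$.

Put $\bar Y_t=\sup_{s\le t}Y_s$, $I_t=-\inf_{s\le t}Y_s$, and
\[
S=\int e^{-\alpha t}d\bar Y_t,\qquad \xi_t=\sup_{s\ge t}e^{-\alpha s}(\Delta Y_s)^+.
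\]
By \eqref{standing}, $S$ and $\xi_0$ are integrable and $\xi_t\to0$ a.s. An admissible strategy satisfies $D-C\le x^++\bar Y$. Hence $0\le V(x;b_r)\le x^++\E S$.

One part of the main theorem uses the condition
\begin{equation}\label{LC}
K(y):=\alpha+\Pi((-\infty,-y))\quad\text{is log-convex on }(0,\infty).
\end{equation}
It holds if $Y$ has no downward jumps. Since sums of log-convex functions are log-convex, it also holds if $\Pi((-\infty,-y))$ is log-convex, as for exponential, hyperexponential or stable downward jumps.

\begin{rem}
The controls in \cite{LL} are left-continuous. We take them right-continuous so that the owner can react to a jump before bankruptcy is declared. Condition \eqref{payout} says that the surplus after a payment is at least $b_r$, as in \cite[Remark 2.3]{LL}. Since $k>1$, the bound on $D-C$ shows that the integrability requirement excludes only strategies of value $-\infty$.
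\end{rem}

\subsection{Preliminaries}
Let $T_y=\inf\{t:Y_t<-y\}$. The process $Y$ \emph{creeps downwards} if $\mathbb P(T_y<\infty,\,Y_{T_y}=-y)>0$ for some $y>0$, in which case this holds for all $y>0$. It does so if $\sigma>0$. If $Y$ has finite variation, it does so exactly when its drift is negative. The remaining case is decided by an integral test due to Vigon. See \cite[Section 7.5]{Ky} and \cite{Vi}.

For $b>0$ there is a unique pair $(C^b,D^b)$ of non-decreasing right-continuous processes such that
\[
Z_t=x+Y_t+C^b_t-D^b_t\in[0,b],
\]
with $dC^b$ carried by $\{Z=0\}$ and $dD^b$ carried by $\{Z=b\}$. The pair is adapted, and it depends continuously on the path of $x+Y$ under locally uniform convergence; see \cite{KLRS} and \cite[Section 14.8]{Wh}. By scaling, it is jointly continuous in the path and in $b>0$. Its jumps are $\Delta C^b_t=(-Z^\circ_t)^+$ and $\Delta D^b_t=(Z_t^\circ-b)^+$. From a stopping time $\rho$ onwards, time $\rho$ included, the system evolves as if started at $Z_\rho^\circ$. We indicate the starting point by writing $\E_x$.

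For a stopping time $\rho$, the strategy that follows $(C^b,D^b)$ on $[0,\rho)$ and does nothing afterwards has value
\[
J_b(x;\rho)=\E_x\int_{[0,\rho)}e^{-\alpha t}(dD^b_t-k\,dC^b_t)\in[-\infty,\infty),
\]
see Lemma \ref{cycles}. It is admissible if $b\ge b_r$ and this value is finite. Put
\[
\tau_0=\inf\{t:C^b_t>0\},\qquad \tau_a=\inf\{t:\Delta C^b_t>a\}\quad(a>0).
\]
Then $Z^\circ_{\tau_a}\le-a$ on $\{\tau_a<\infty\}$, for every $a\ge0$.

The choice $\rho=\tau_a$ is called the \emph{$(a,b)$-strategy}. It pays dividends at $b$ and covers deficits up to the \emph{rescue depth} $a$. Its bankruptcy time is $\tau_a$. For $a=0$ it is the upper barrier strategy of \cite{LL}. For $a>0$, $x\ge0$ and continuous $Y$ it is their double barrier strategy.

Two degenerate strategies are also needed. The $(0,0)$-strategy pays $x^+$ at time $0$ and does nothing else. If $Y$ has finite variation and $a>0$, the $(a,0)$-strategy keeps the surplus at $0$, paying out all gains and covering all losses, until the first deficit that exceeds $a$.

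\begin{lem}\label{compare}
Let $b>0$, let $Z$ start at $x$, and let $X=y+Y+C-D$ with $y\ge x$. Suppose that on $[0,\rho)$ we have $X\ge0$ and $dD$ is carried by $\{X\ge b\}$. Then $Z\le X$ on $[0,\rho)$, and $Z_\rho^\circ\le X_\rho^\circ$ if $\rho<\infty$.
\end{lem}
\begin{proof}
The process $U=Z-X$ has finite variation, $U_{0-}\le0$ and $dU\le dC^b+dD$. If $s<\rho$ and $U_s>0$, then $Z_s>0$ and $X_s<b$. Neither $dC^b$ nor $dD$ charges such times. By convexity, $(U_t^+)^2\le2\int_{[0,t]}U_s^+dU_s\le0$ for $t<\rho$. The last claim follows by taking left limits.
\end{proof}

The next lemma is proved in the appendix.

\begin{lem}\label{basic}
For every $b_r\ge0$:
\begin{enumerate}
\item $V(x;b_r)=(V(0;b_r)+kx)^+$ for $x\le0$.
\item $0\le V(x;b_r)-V(x;b_r+\eta)\le k\eta$ for $x\in\R$ and $\eta\ge0$.
\item If $V(0;b_r)=0$, then $V(\cdot\,;b_r)=G(\cdot\,;b_r)$.
\end{enumerate}
\end{lem}

\section{Two restricted problems}\label{s:restr}
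We first fix the barriers and optimize the bankruptcy time. We then fix the bankruptcy time and optimize the payments. Condition \eqref{LC} is not used in this section.

For $b>0$ let
\begin{equation}\label{theta}
\kappa_b=\inf\{t:\bar Y_t-Y_t>b\},\quad \theta(b)=\E e^{-\alpha\kappa_b},\quad
b^{**}=\inf\{b>0:k\theta(b)\le1\}.
\end{equation}
The function $\theta$ is non-increasing, right-continuous and less than $1$, and it tends to $0$ at infinity. Hence $b^{**}<\infty$, and $k\theta(b)\le1$ for all positive $b\ge b^{**}$. For $Z$ started at $x$,
\begin{equation}\label{tau0}
\tau_0=\kappa_b\wedge\inf\{t:x+Y_t<0\},\qquad\text{and }\tau_0=\kappa_b\text{ if }x\ge b.
\end{equation}

\subsection{Barriers fixed}
For a non-decreasing process $A$ with continuous part $A^c$, let $A^{[a]}_t=A^c_t+\sum_{s\le t}(\Delta A_s\wedge a)$. Define
\[
\delta(b)=\E_0\int e^{-\alpha t}dD^b_t,\qquad
\Gamma(a,b)=a+\E_0\int e^{-\alpha t}d(C^b)^{[a]}_t,
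\]
and $\Gamma(a,\infty)=a+\E\int e^{-\alpha t}dI^{[a]}_t$. The following estimates are proved in the appendix.

\begin{lem}\label{cycles}
Let $a\ge0$ and $b>0$.
\begin{enumerate}
\item For $x\in[0,b]$ we have $0<\E_x\int e^{-\alpha t}dD^b_t\le\E(\xi_0+S)/(1-\theta(b))$. For fixed $x$, the expectation $\E_x\int e^{-\alpha t}dD^b_t$ tends to $0$ as $b\to\infty$.
\item $(1-\theta(b))\Gamma(a,\infty)\le\Gamma(a,b)\le\Gamma(a,\infty)/(1-\theta(b))<\infty$.
\item $\Gamma(0,\infty)>0$ if and only if $Y$ creeps downwards.
\end{enumerate}
\end{lem}

Thus $\Gamma(\cdot,b)$ is finite, continuous, strictly increasing and unbounded. Let $a(b)=0$ if $k\Gamma(0,b)\ge\delta(b)$. Otherwise let $a(b)>0$ be the unique solution of
\begin{equation}\label{depth}
k\,\Gamma(a,b)=\delta(b).
\end{equation}

\begin{thm}\label{fixedb}
For $b>0$ and $x\in\R$, the supremum $v(x;b):=\sup_\rho J_b(x;\rho)$ is attained at $\rho=\tau_{a(b)}$. With $a=a(b)$ and $k'=\delta(b)/\Gamma(a,b)$,
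\begin{equation}\label{vformula}
v(x;b)=\E_x\int e^{-\alpha t}\big(dD^b_t-k'\,d(C^b)^{[a]}_t\big).
\end{equation}
In particular, $v(0;b)=ka(b)$, and $v(x;b)=v(b;b)+x-b$ for $x\ge b$.
\end{thm}
\begin{proof}
Note that $0<k'\le k$, with $k'=k$ if $a>0$. Let $h(x)$ be the right side of \eqref{vformula}. Then $h(0)=k'a=ka$. For $x\le0$ it follows that $h(x)=k'a-k'(|x|\wedge a)=k'(a+x)^+$. For any stopping time $\rho$, the strong Markov property gives
\[
h(x)=\E_x\int_{[0,\rho)}e^{-\alpha t}\big(dD^b_t-k'\,d(C^b)^{[a]}_t\big)+\E_x\big(e^{-\alpha\rho}h(Z^\circ_\rho)\big).
\]
For $\rho=\tau_0$ both terms are non-negative, so $h\ge0$ on $\R$. Since $k'\,d(C^b)^{[a]}\le k\,dC^b$, we get $h(x)\ge J_b(x;\rho)$ for every $\rho$. These two measures agree on $[0,\tau_a)$, and $h(Z^\circ_{\tau_a})=0$. Hence equality holds for $\rho=\tau_a$.
\end{proof}

\begin{rem}
The idea behind \eqref{depth} is that abandoning a company worth $ka$ is equivalent to paying $ka$ and keeping it. The right to go bankrupt therefore caps every lump-sum injection at $a$.
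\end{rem}

\subsection{Bankruptcy time fixed}
\begin{thm}\label{fixedtau}
Let $b>0$ and $b\ge b^{**}$. If $(C,D)\in\mathcal A(x,b)$ has bankruptcy time $\tau$, then $J(x;C,D)\le J_b(x;\tau)$.
\end{thm}
\begin{proof}
Write $\theta=\theta(b)$, $p_1=(1-k\theta)/(1-\theta)$ and $p_2=(k-1)/(1-\theta)$. Then $p_1,p_2\ge0$, $p_1+p_2=k$ and $p_1+p_2\theta=1$. Define
\[
\nu_t=\inf\{s\ge t:C^b_s>C^b_{t-}\},\qquad m_t=p_1e^{-\alpha t}+p_2e^{-\alpha\nu_t}.
\]
The process $m$ is not adapted, but it is non-increasing. By Lemma \ref{compare}, $D+C^b\le D^b+C$ on $[0,\tau)$. For $u>0$, the set $\{t<\tau:m_t>u\}$ is empty or a bounded interval starting at $0$. So $d(D+C^b)$ gives it no more mass than $d(D^b+C)$ does. Integrating over $u$,
\begin{equation}\label{pathwise}
\int_{[0,\tau)}m\,dD+\int_{[0,\tau)}m\,dC^b\le\int_{[0,\tau)}m\,dD^b+\int_{[0,\tau)}m\,dC.
\end{equation}

Consider first the injection terms. We have $m_t\le ke^{-\alpha t}$ for all $t$. Equality holds $dC^b$-a.e., because $\nu_t=t$ for $dC^b$-a.e.\ $t$.

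In the expectations of the dividend terms we may replace $m$ by its optional projection. By the strong Markov property this projection is $e^{-\alpha t}(p_1+p_2\varphi(Z^\circ_t))$, where $\varphi(z)=\E_ze^{-\alpha\tau_0}$. By \eqref{tau0}, $\varphi\ge\theta$ everywhere and $\varphi=\theta$ on $[b,\infty)$. The projection is therefore at least $e^{-\alpha t}$, with equality $dD^b$-a.e.

Taking expectations in \eqref{pathwise} now yields
\[
\E\int_{[0,\tau)}e^{-\alpha t}(dD_t+k\,dC^b_t)\le\E\int_{[0,\tau)}e^{-\alpha t}(dD^b_t+k\,dC_t)<\infty.
\]
No dividend is paid at $\tau$, since $X_\tau\le0<b$. The claim follows by rearranging.
\end{proof}

\section{Solution to the main problem}\label{s:main}

\begin{thm}[Main result]\label{main}
Let $Y$ satisfy \eqref{standing}. For problem \eqref{problem} the following holds.
\begin{enumerate}
\item There is a level $\hat b\in[0,\infty]$ with these properties. If $b_r\ge\hat b$, capital injection is worthless: $V(\cdot\,;b_r)=G(\cdot\,;b_r)$. If $b_r<\hat b$, small deficits are strictly worth covering: $V(x;b_r)>0=G(x;b_r)$ for all $x<0$ close to $0$. Moreover,
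\[
\hat b<\infty\quad\text{if and only if}\quad Y\text{ creeps downwards.}
\]
\item If $b_r\ge b^{**}$, then the $(a(b),b)$-strategy with $b=b_r$ is optimal for every $x$.
\item Suppose \eqref{LC} holds. The function $b\mapsto v(b;b)-b$ on $(0,\infty)$ either has a largest maximizer $b^\circ$, or has no maximizer, in which case we put $b^\circ=0$. For every $b_r\ge0$, the $(a(b),b)$-strategy with $b=b_r\vee b^\circ$ is optimal for every $x$.
\end{enumerate}
If $b=0$ in (II) or (III), then $a(0)$ means $\lim_{b\downarrow0}a(b)$. This limit exists, and it is zero unless $Y$ has finite variation.

If $b>0$ and $x\ge0$, then the bankruptcy time in (II) and (III) is a.s.\ infinite when $a(b)>0$ and $\Pi((-\infty,-a(b)))=0$. Otherwise it has a finite exponential moment.
\end{thm}

Combining this with Theorem \ref{fixedb} and Lemmas \ref{basic} and \ref{cycles} gives:

\begin{cor}\label{cor}
In (II) and (III) with $b>0$, the value $V(x;b_r)$ is given by \eqref{vformula}. The optimal rescue depth equals $V(0;b_r)/k$. It is non-increasing and $1$-Lipschitz in $b_r$, and it tends to $0$ as $b_r\to\infty$. If $Y$ does not creep downwards, then for positive $b_r\ge b^{**}$,
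\[
1-\theta(b_r)\le\frac{k\,\Gamma(a(b_r),\infty)}{\delta(b_r)}\le\frac1{1-\theta(b_r)}.
\]
\end{cor}

\begin{rem}
Suppose $Y$ has downward jumps, and either $\hat b>b^{**}$, or $\hat b>0$ and \eqref{LC} holds. For $b_r$ in an interval with right endpoint $\hat b$, the rescue depth is then positive but smaller than some jumps. The owner is willing to cover small deficits, and yet bankruptcy is certain. This regime has no counterpart in \cite{LL}.
\end{rem}

\begin{proof}[Proof of Theorem \ref{main}]
The degenerate case $b=0$ is left to Case D.

\medskip\noindent\emph{Case A: item (II) and the bankruptcy time.}
Let $b=b_r>0$ with $b\ge b^{**}$. Theorem \ref{fixedtau} gives $V(x;b)\le v(x;b)$. By Theorem \ref{fixedb}, the $(a(b),b)$-strategy attains this bound. Lemma \ref{cycles}(I) then gives
\begin{equation}\label{tozero}
\lim_{b_r\to\infty}V(x;b_r)=0.
\end{equation}

Now consider any $(a,b)$-strategy with $b>0$ and $x\ge0$. We may assume $x\le b$. If $a=0$, then $\tau_0\le\kappa_b$. This time has a geometric tail, because $\mathbb P(Y_t<-b)>0$ for some $t$. If $a>0$ and $\Pi((-\infty,-a))=0$, then $\Delta C^b\le a$, so $\tau_a=\infty$.

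Otherwise choose $\varepsilon>0$ with $\Pi((-\infty,-a-\varepsilon))>0$, and an integer $n$ with $(n-1)a\ge b$. For small $t_0$ the following event has positive probability: on $[0,t_0]$, $Y$ has exactly $n$ jumps below $-a-\varepsilon$, and the rest of $Y$ oscillates by less than $\varepsilon$. Lemma \ref{compare} gives $Z\le Y+(I\vee x)$. On the event, this implies $Z\le\varepsilon$ just before the $n$th such jump, so $\tau_a\le t_0$. The event does not depend on $x$. Hence $\tau_a$ has a geometric tail.

\medskip\noindent\emph{Case B: item (I).}
Let $\hat b=\inf\{b_r\ge0:V(0;b_r)=0\}$. By Lemma \ref{basic}(II), $V(0;b_r)=0$ exactly when $b_r\ge\hat b$. The two properties of $\hat b$ follow from Lemma \ref{basic}(III) and (I).

For $b>b^{**}$, Case A gives $V(0;b)=ka(b)$. This vanishes if and only if $\delta(b)\le k\Gamma(0,b)$. We apply Lemma \ref{cycles}. If $Y$ does not creep downwards, then $\Gamma(0,b)=0<\delta(b)$ for all $b$, so $\hat b=\infty$. If it does, then $\Gamma(0,b)\to\Gamma(0,\infty)>0$ and $\delta(b)\to0$, so $\hat b<\infty$.

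\medskip\noindent\emph{Case C: item (III).}
We first find $b_0\in[0,\infty)$ such that, for all $b_r>0$,
\begin{gather}
V(\cdot\,;b_r)=v(\cdot\,;b_r\vee b_0),\label{P1}\\
V(\cdot\,;0)-V(\cdot\,;b_r)\ \text{is non-decreasing.}\label{P2}
\end{gather}
Lemma \ref{verify} proves this for jump diffusions, and we pass to the limit.

\emph{Step 1: approximation.} Let $\varepsilon_n\downarrow0$ and $j_n(y)=(y\wedge\varepsilon_n)\vee(-\varepsilon_n)$. Let $M^n$ be the compensated sum of the terms $j_n(\Delta Y_s)$. Enlarge the space by an independent Wiener process $W'$ and put
\[
Y^n=Y-M^n+\varepsilon_nW'.
\]
Objects built from $Y^n$ carry the index $n$. The jumps of $Y^n$ are $\Delta Y-j_n(\Delta Y)$. So $Y^n$ has a finite L\'evy measure, a positive Gaussian coefficient, and $K_n(y)=K(y+\varepsilon_n)$. By Lemma \ref{verify}, \eqref{P1} and \eqref{P2} hold for $Y^n$ with some level $b_n$.

We have $\E(M_t^n)^2=t\int(y^2\wedge\varepsilon_n^2)\Pi(dy)\to0$. Doob's inequality gives
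\[
\eta_n:=\alpha\int e^{-\alpha t}\,\E\sup_{s\le t}|Y^n_s-Y_s|\,dt\to0.
\]
Along a subsequence, $Y^n\to Y$ locally uniformly a.s. If $\beta_n\to b>0$, then a.s.\ $\kappa^n_{\beta_n}\ge\kappa_{b/2}$ for large $n$. Hence
\begin{equation}\label{thetan}
\limsup_n\theta_n(\beta_n)\le\theta(b/2)<1.
\end{equation}
Choose $B$ with $k\theta(B/2)<1$. Then $b_n^{**}\le B$ for large $n$, and Case A gives $V^n(\cdot\,;b_r)=v^n(\cdot\,;b_r)$ for $b_r\ge B$. If $b_n>B$, we also have $V^n(\cdot\,;b_r)=V^n(\cdot\,;B)$ for $0<b_r\le B$. So we may replace $b_n$ by $b_n\wedge B$. Along a further subsequence, $b_n$ converges to some $b_0\le B$.

\emph{Step 2: $V(x;b_r)\le V^n(x;b_r)+k\eta_n$ for $b_r>0$.} Let $(C,D)\in\mathcal A(x,b_r)$ have bankruptcy time $\tau$, and put $U_t=\sup_{s\le t}(Y_s-Y_s^n)$. Apply $(C+U,D)$ to $Y^n$ on $[0,\tau)$ and do nothing afterwards. The resulting surplus is at least $X$ on $[0,\tau)$, so this strategy is admissible. Its value is at least $J(x;C,D)-k\eta_n$.

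\emph{Step 3: $\limsup_n v^n(x;\beta_n)\le v(x;b)$ if $\beta_n\to b>0$.} Let $(C^n,D^n)$ reflect $x+Y^n$ in $[0,\beta_n]$. Put $P^n_t=\int_{[0,t]}e^{-\alpha s}(dD^n_s-k\,dC^n_s)$, and define $P$ in the same way from $(C^b,D^b)$. By continuity of the reflection, $P^n\to P$ locally uniformly a.s. Thus, for $\eta>0$,
\[
\rho_n=\inf\{t:|P^n_t-P_t|>\eta\}\to\infty\quad\text{a.s.}
\]
Since $P_0^n-P_0$ is deterministic, $\rho_n>0$ for all large $n$. For any stopping time $\rho$,
\[
J^n_{\beta_n}(x;\rho)\le J_b(x;\rho\wedge\rho_n)+\eta+\E\int_{[\rho_n,\infty)}e^{-\alpha t}dD^n_t.
\]
By Lemma \ref{cycles}(I), the last term is at most
\[
\E\xi_{\rho_n}+\E e^{-\alpha\rho_n}\,\frac{\E(\xi_0+S)+\eta_n}{1-\theta_n(\beta_n)}.
\]
This bound does not depend on $\rho$, and it tends to $0$ by \eqref{thetan}. As $\eta$ is arbitrary, the claim follows.

\emph{Step 4: the limit.} For $b_r>0$, Steps 2 and 3 give
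\[
V(x;b_r)\le\liminf_nV^n(x;b_r)\le\limsup_nV^n(x;b_r)\le v(x;b_r\vee b_0)\le V(x;b_r).
\]
This proves \eqref{P1} and shows that $V^n(x;b_r)\to V(x;b_r)$. By Lemma \ref{basic}(II) the convergence extends to $b_r=0$. Hence \eqref{P2} holds too.

\emph{Step 5: the barrier.} Put $\psi(b)=v(b;b)-b$. By \eqref{P1} and Lemma \ref{basic}(II), for $x>b_0$,
\[
V(x;0)-x=\psi^*:=\lim_{b_r\downarrow0}\psi(b_r\vee b_0).
\]
Since $v(\cdot\,;b)\le V(\cdot\,;0)$ for every $b$, we have $\psi^*=\sup\psi$. For positive $b\ge b_0$, the function $V(\cdot\,;0)-V(\cdot\,;b)$ is non-negative and non-decreasing, and it equals $\psi^*-\psi(b)$ for large $x$. So such a $b$ maximizes $\psi$ if and only if $V(\cdot\,;b)=V(\cdot\,;0)$.

By Lemma \ref{basic}(II), the set of $b\ge0$ with $V(\cdot\,;b)=V(\cdot\,;0)$ is a closed interval, and it contains $[0,b_0]$. It is bounded, by \eqref{tozero} and $V(1;0)\ge1$. Its right endpoint is therefore $b^\circ$. It follows that \eqref{P1} holds with $b^\circ$ in place of $b_0$, and also for $b_r=0$ if $b^\circ>0$. Theorem \ref{fixedb} now gives (III) for $b>0$.

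\medskip\noindent\emph{Case D: the barrier $0$.}
Here $b_r=0$, and by Case A or C, $V(\cdot\,;b)=v(\cdot\,;b)$ for all $b>0$. By Lemma \ref{basic}(II), $a(b)\uparrow a:=V(0;0)/k$ as $b\downarrow0$, and $V(x;0)-x$ is constant for $x>0$. An initial payment or injection shows that $x\le V(x;0)-V(0;0)\le kx$. Hence $V(x;0)=ka+x$ for $x\ge0$. If $a=0$, the $(0,0)$-strategy is optimal.

Let $a>0$. By Lemma \ref{basic}(I) it suffices to treat $x=0$. Put
\[
\hat C^b=(C^b)^{[a(b)]},\qquad \hat Y_t=Y_t+\sum_{s\le t}(-\Delta Y_s-a)^+.
\]
Then $\hat Y$ is an integrable L\'evy process, and
\[
D^b_t-\hat C^b_t=Y_t-Z_t+\sum_{s\le t}(-\Delta Y_s-Z_{s-}-a(b))^+.
\]
Let $N_t$ count the jumps of $Y$ below $-a/2$. For small $b$,
\[
|D^b_t-\hat C^b_t-\hat Y_t|\le b+(b+a-a(b))N_t.
\]
So $D^b_t-\hat C^b_t\to\hat Y_t$, and the negative variation of $\hat Y$ satisfies $\hat Y^\downarrow_t\le\liminf_{b\downarrow0}\hat C^b_t$. Equation \eqref{depth} reads
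\[
ka(b)=\alpha\int e^{-\alpha t}\,\E(D^b_t-\hat C^b_t)\,dt-(k-1)\alpha\int e^{-\alpha t}\,\E\hat C^b_t\,dt.
\]
By Fatou's lemma, $\hat Y$ and hence $Y$ have finite variation, and $\alpha ka\le\E\hat Y_1^\uparrow-k\E\hat Y_1^\downarrow$. Here $\hat Y^\uparrow$ is the positive variation. The $(a,0)$-strategy ends at the first jump below $-a$. Such jumps arrive at rate $\ell=\Pi((-\infty,-a))$, independently of the rest of $Y$. The value of the strategy is therefore
\[
\frac{\E\hat Y_1^\uparrow-k(\E\hat Y_1^\downarrow-a\ell)}{\alpha+\ell}\ge ka=V(0;0).\qedhere
\]
\end{proof}

\subsection{Illustrations}
\emph{The Wiener process with positive drift.} Condition \eqref{LC} holds, and $C^b$ is continuous for $x\ge0$. By \eqref{depth}, $ka(b)$ is the positive part of the value at $0$ of the double barrier strategy. Let $r_2<0<r_1$ be the roots of $\frac12\sigma^2r^2+\mu r=\alpha$, where $\mu$ is the drift. Then $\theta(b)=(r_1-r_2)/(r_1e^{-r_2b}-r_2e^{-r_1b})$, so $b^{**}$ is the level of the same name in \cite{LL}. We recover \cite[Theorem 4.1]{LL}, with $b^\circ=b^*\wedge b^{**}$ in its notation.

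\medskip\noindent\emph{The Cram\'er--Lundberg model.} For any claim distribution, $Y$ does not creep downwards, so $\hat b=\infty$. Let $p=\E e^{-\alpha T_0}<1$. Dominated convergence gives $\Gamma(a,\infty)/a\to\sum_{j\ge0}p^j$ as $a\downarrow0$. By Corollary \ref{cor},
\[
a(b_r)\sim(1-p)\,\delta(b_r)/k\qquad(b_r\to\infty).
\]
Here $\delta(b)=1/(\alpha W^{(\alpha)}(b))$, where $W^{(\alpha)}$ is the scale function \cite[Theorem 1]{APP}. Adding a Wiener component, however small, makes $\hat b$ finite.

\medskip\noindent\emph{Condition \eqref{LC} cannot be dropped from (III).} Let $Y$ be the compound Poisson process that jumps by $+1$ at rate $3$ and by $-1$ at rate $1$. Take $\alpha=1/4$, $k=13$ and $b_r=0$. Then $0<V(0;0)\le\E S\le12$. Suppose an $(a,b)$-strategy is optimal for every $x$. By Lemma \ref{basic}(I), $a=V(0;0)/k\in(0,1)$.

If $b>0$, choose $0<\varepsilon<b\wedge(1-a)$ such that $(b-\varepsilon,b)$ contains no integer. The surpluses started at $0$ and at $\varepsilon$ move in parallel until $Y$ reaches $-1$ or $\lceil b\rceil$. In the first case both companies go bankrupt. In the second, the dividends differ by $\varepsilon$ and the surpluses merge. The two values thus differ by less than $\varepsilon$. This contradicts $V(\varepsilon;0)\ge V(0;0)+\varepsilon$.

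If $b=0$, the strategy has value $x+12/5$ for $x\ge0$. At $x=1$, waiting for the first jump before using it gives $(3\cdot\frac{22}5+\frac{12}5)/\frac{17}4>\frac{17}5$. This is again a contradiction.

\section{Conclusions and future research}\label{s:concl}
A higher dividend payout barrier can only reduce the deficit that the owner is willing to cover. Under \eqref{standing}, this depth reaches zero at a finite payout barrier exactly when the surplus can cross a level downwards without jumping over it. Regulation also simplifies the problem: once $b_r\ge b^{**}$, a barrier strategy with limited rescue is optimal whatever the shape of the L\'evy measure.

When $b_r<b^{**}$ and \eqref{LC} fails, item (I) of Theorem \ref{main} still applies, but we do not identify an optimal strategy. The last example shows that a larger class of strategies is needed there. Other topics for future research are state-dependent dynamics, fixed injection costs, and the level-dependent costs of \cite{LP} under a payout barrier.

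\section{Appendix}
In the next two lemmas, $Y$ is the sum of $ct+\sigma W_t$, with $\sigma>0$, and an independent compound Poisson process of rate $\lambda\ge0$. We assume that $K$ is continuous and log-convex on $[0,\infty)$. Put $K_+(y)=\Pi((y,\infty))$, $\mu_+=\int_0^\infty K_+(y)\,dy<\infty$ and
\[
\mathcal Lf(x)=\tfrac12\sigma^2f''(x)+cf'(x)+\int_\R(f(x+y)-f(x))\Pi(dy)-\alpha f(x).
\]
Derivatives at the endpoints of an interval are one-sided.

\begin{lem}\label{smooth}
There are $b_0\in[0,\infty)$ and $F:\R\to[0,\infty)$, of class $\mathcal C^2$ on $[0,\infty)$, such that:
\begin{enumerate}
\item $F(x)=(F(0)+kx)^+$ for $x\le0$, and $F'(0+)=k$ if $F(0)>0$.
\item $1\le F'\le k$ on $[0,\infty)$, and $F'=1$ on $[b_0,\infty)$.
\item $g:=-\mathcal LF$ is non-negative and non-decreasing on $[0,\infty)$.
\item If $b_0>0$, then $g=0$ on $[0,b_0]$. If $b_0=0$, then $F(x)=x^+$.
\end{enumerate}
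\end{lem}
\begin{proof}
If $c+\mu_+\le0$, take $b_0=0$ and $F(x)=x^+$. Then $g(x)=-c-\mu_++\int_0^xK(y)\,dy$, as required. Assume from now on that $c+\mu_+>0$.

\emph{Step 1: a boundary value problem.} Fix $b>0$. Extend each $f\in\mathcal C[0,b]$ with $f(0)\ge0$ by $(f(0)+kx)^+$ for $x<0$ and by $f(b)+x-b$ for $x>b$. We claim that there is a unique such $f\in\mathcal C^2[0,b]$ with
\begin{equation}\label{BVP}
\mathcal Lf=0\text{ on }[0,b],\qquad f'(b)=1,\qquad\min\{f(0),\,k-f'(0)\}=0.
\end{equation}
Given $f$, let $u=\mathcal Tf$ solve
\[
\tfrac12\sigma^2u''+cu'-(\alpha+\lambda)u=-\int_\R f(\cdot+y)\Pi(dy)\quad\text{on }[0,b]
\]
with the boundary conditions of \eqref{BVP}. The solutions with $u'(b)=1$ form a family $u_0+s\chi$, $s\in\R$. Here $\chi$ solves the homogeneous equation with $\chi(b)=1$ and $\chi'(b)=0$, so that $\chi(0)>0>\chi'(0)$. The condition at $0$ therefore determines $s$ uniquely.

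Suppose $d=\mathcal Tf_1-\mathcal Tf_2$ has a positive maximum at $x$. If $x=0$, then $\mathcal Tf_1(0)>0$, so $d'(0)=k-(\mathcal Tf_2)'(0)\ge0$. In every case it follows that $d'(x)=0$ and $d''(x)\le0$. Thus $(\alpha+\lambda)d(x)\le\lambda\|f_1-f_2\|_\infty$. So $\mathcal T$ is a contraction, with a constant independent of $b$, and the claim follows.

After rescaling $[0,b]$ to $[0,1]$, $\mathcal T$ is continuous in $(b,f)$ as a map into $\mathcal C^2$. Hence the solution $f$ of \eqref{BVP} depends continuously on $b$ in $\mathcal C^2$.

\emph{Step 2: an equation for $f''$.} Put $a=f(0)/k$ and $p=f'(0+)$. Let $w=-f''$ on $[0,b]$ and $w=0$ on $(b,\infty)$. Since $p=k$ when $a>0$, we have $f'=0$ on $(-\infty,-a)$, $f'=p$ on $(-a,0)$, and $f'(x)=p-\int_0^xw$ for $x>0$. By Fubini's theorem, $\mathcal Lf=-\frac12\sigma^2w+cf'+Q$ on $[0,\infty)$, where
\[
Q(x)=\int_0^\infty K_+(y)f'(x+y)\,dy-\int_0^\infty K(y)f'(x-y)\,dy.
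\]
Inserting the expression for $f'$ shows that $Q\in\mathcal C^1[0,\infty)$ and $Q'(x)=K(x+a)R(x)$, where
\[
R(x)=-p+\int_0^x\frac{K(x-z)}{K(x+a)}w(z)\,dz-\int_x^\infty\frac{K_+(z-x)}{K(x+a)}w(z)\,dz.
\]
Consequently $w\in\mathcal C^1[0,b]$ and
\begin{equation}\label{weq}
\tfrac12\sigma^2w'(x)+cw(x)=K(x+a)R(x),\qquad0\le x\le b.
\end{equation}
For fixed $z\ge0$, the first kernel in $R$ is non-increasing in $x$, by log-convexity. The second is non-decreasing in $x$, since $K$ and $K_+$ are non-increasing. They are bounded by $K(0)/\alpha$ and $K_+(0)/\alpha$ respectively. Hence, if $w\ge0$,
\begin{equation}\label{Rbound}
R(x)\le R(x_0)+\frac{\alpha+\lambda}{\alpha}\int_{x_0}^xw(z)\,dz,\qquad0\le x_0\le x.
\end{equation}

\emph{Step 3: if $w\ge0$ and $w(x_0)=0$ for some $x_0\in[0,b)$, then $w(b)=0$.} We have $p\ge1$, so $R(0)<0$. If $x_0=0$, then \eqref{weq} gives $w'(0)<0$, which is impossible. So $x_0$ is an interior minimum. Then $w'(x_0)=0$, and $R(x_0)=0$ by \eqref{weq}. By \eqref{weq} and \eqref{Rbound}, the non-negative function $\phi(x)=w(x)+\int_{x_0}^xw$ satisfies $\phi'\le\mathrm{const}\cdot\phi$ on $[x_0,b]$. As $\phi(x_0)=0$, Gronwall's lemma gives $\phi=0$ there.

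\emph{Step 4: $w>0$ on $[0,b]$ for small $b$.} Let $b\le1$, $L=\max_{[0,b]}|f'|\ge1$ and $c_1=2(|c|+\mu_++K(0))/\sigma^2$. The interval $(-a,0)$ contributes a non-positive term to $Q$. So $\mathcal Lf=0$ gives $f''\ge-c_1L$ on $[0,b]$, and $|f''|\le c_1L$ if $a=0$.

If $a>0$, then $k-c_1Lb\le f'\le1+c_1Lb$ on $[0,b]$. Hence $k\le L\le1+c_1Lb$, which is impossible for small $b$. Thus $a=0$ for small $b$, and $f'=1+O(b)$ uniformly on $[0,b]$. It follows that $\frac12\sigma^2w=cf'+Q=c+\mu_++O(b)>0$.

\emph{Step 5: conclusion.} If $w>0$ on $[0,b]$, then $f'\ge1$ there, and
\[
0<\tfrac12\sigma^2w(b)=c+Q(b)\le c+\mu_+-\alpha b.
\]
So the continuous function $b\mapsto\min_{[0,b]}w$ is positive for small $b$, but not for large $b$. Let $b_0$ be its first zero, and let $F$ be the solution of \eqref{BVP} for $b=b_0$.

Then $w\ge0$, and $w(b_0)=0$ by Step 3. Hence $F\in\mathcal C^2[0,\infty)$, and (I), (II) and (IV) hold. Also $w'(b_0-)\le0$, so $R(b_0)\le0$ by \eqref{weq}. By \eqref{Rbound}, $R\le0$ on $[b_0,\infty)$. On that interval $g=-c-Q$, so $g'(x)=-K(x+a)R(x)\ge0$. This proves (III).
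\end{proof}

\begin{lem}\label{verify}
Properties \eqref{P1} and \eqref{P2} hold for all $b_r>0$, with $b_0$ from Lemma \ref{smooth}.
\end{lem}
\begin{proof}
Let $(C,D)\in\mathcal A(y,b_r)$. On $[0,\tau)$ the surplus stays in $[0,\infty)$, where $F$ is $\mathcal C^2$. Put $\zeta=\tau\wedge t$. Apply It\^o's formula on $[0,\zeta)$ and add the effect of the jump of $Y$ at $\zeta$. This gives
\begin{align*}
e^{-\alpha\zeta}F(X^\circ_\zeta)={}&F(y)-\int_0^\zeta e^{-\alpha s}g(X_s)\,ds+M_\zeta+\int_0^\zeta e^{-\alpha s}F'(X_s)\,d(C^c_s-D^c_s)\\
&+\sum_{0\le s<\zeta}e^{-\alpha s}\big(F(X_s)-F(X_s^\circ)\big).
\end{align*}
Here $M$, stopped at $\tau$, is a martingale. Indeed, $F'$ is bounded, $|F(z+u)-F(z)|\le ku^++F(z)$, and $X_s\le y+\bar Y_t+C_t$ for $s\le t$. By Lemma \ref{smooth}(I) and (II), the last two terms add up to at most $\int_{[0,\zeta)}e^{-\alpha s}(k\,dC_s-dD_s)$. Take expectations and let $t\to\infty$. Since $F,g\ge0$ and $\Delta D_\tau=0$, we get
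\begin{equation}\label{loss}
F(y)-J(y;C,D)\ge\E\Big(\int_0^\tau e^{-\alpha s}g(X_s)\,ds+e^{-\alpha\tau}F(X^\circ_\tau)\Big)\ge0.
\end{equation}

Now let $a=F(0)/k$, let $b\ge b_0$ be positive, and let $\rho\le\tau_a$ be a stopping time. Before $\rho$, the pair $(C^b,D^b)$ pays dividends only where $F'=1$ and injects only where $F'=k$. Since $Z$ is bounded, the same computation gives the equality
\begin{equation}\label{lossZ}
F(x)-J_b(x;\rho)=\E_x\Big(\int_0^\rho e^{-\alpha s}g(Z_s)\,ds+e^{-\alpha\rho}F(Z^\circ_\rho)\Big).
\end{equation}
Note that $F(Z^\circ_{\tau_a})=0$.

Suppose $b_r\le b_0$. For $b=b_0$ and $\rho=\tau_a$, the right side of \eqref{lossZ} vanishes. With \eqref{loss} this gives $V(\cdot\,;b_r)=v(\cdot\,;b_0)=F$. By Lemma \ref{basic}(II), $V(\cdot\,;0)=F$ too. This last identity also holds if $b_0=0$, since then $x^+\le V(x;0)\le F(x)=x^+$.

Suppose $b=b_r>b_0$. Let $Z$ start at $x\le y$ and take $\rho=\tau\wedge\tau_a$. The functions $F$ and $g$ are non-negative and non-decreasing. By Lemma \ref{compare}, the expectation in \eqref{lossZ} is therefore at most the one in \eqref{loss}. Hence
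\[
F(x)-v(x;b)\le F(y)-V(y;b),\qquad x\le y.
\]
Taking $x=y$ gives \eqref{P1}. Taking $x\le y$ then gives \eqref{P2}.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{basic}.}
(I) The owner can do nothing, or inject $-x$ and continue from $0$. This gives the lower bound. Conversely, on $\{X_0<0\}$ the payoff is at most $0$. Conditionally on $\{X_0\ge0\}$, the pair $(C+x,D)$ is admissible from $0$, so the conditional value is at most $V(0;b_r)+kx$.

(II) The admissible sets decrease as $b_r$ increases. An extra injection of $\eta$ at time $0$ turns a strategy in $\mathcal A(x,b_r)$ into one in $\mathcal A(x,b_r+\eta)$.

(III) Given $(C,D)\in\mathcal A(x,b_r)$, put
\[
D'_t=\sup_{s\le t}(D_s-C_s)^+,\qquad U=D'-D+C,\qquad X'=x+Y-D'=X-U.
\]
Then $0\le U\le C$ and $dD'\le dD$, and $dD'$ is carried by $\{U=0\}$. Let $\tau'\le\tau$ be the bankruptcy time of $X'$. It follows that $(0,D'_{\cdot\wedge\tau'})$ is admissible. Since $dD-k\,dC\le dD'-k\,dU$, integration by parts gives
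\[
\int_{[0,\tau']}e^{-\alpha t}(dD_t-k\,dC_t)\le\int_{[0,\tau']}e^{-\alpha t}dD'_t-ke^{-\alpha\tau'}U_{\tau'}.
\]
On $\{\tau'<\tau\}$ we have $0\le X_{\tau'}\le U_{\tau'}$. If this event is not null, consider the probability measure with density proportional to $e^{-\alpha\tau'}1_{\{\tau'<\tau\}}$. Under it, $Y_{\tau'+\cdot}-Y_{\tau'}$ is a copy of $Y$ relative to the shifted filtration. Injecting $X_{\tau'}$ and then following the increments of $(C,D)$ after $\tau'$ is admissible from $0$. Its value is at most $V(0;b_r)=0$. Hence
\[
\E\int_{(\tau',\infty)}e^{-\alpha t}(dD_t-k\,dC_t)\le k\,\E\big(e^{-\alpha\tau'}U_{\tau'}\big).
\]
Adding the two estimates gives $J(x;C,D)\le G(x;b_r)$.\qed

\medskip\noindent\textbf{Proof of Lemma \ref{cycles}.}
Let $x\in[0,b]$ and $\rho_0=0$. Let $\zeta_j$ be the first time from $\rho_{j-1}$ at which $D^b$ increases. Let $\rho_j$ be the first time after $\zeta_j$ at which $C^b$ increases. Then $Z_{\zeta_j}=b$ and $Z_{\rho_j}=0$. Given the past at $\zeta_j$, the time $\rho_j-\zeta_j$ has the law of $\kappa_b$. With $\theta=\theta(b)$ it follows that $\E e^{-\alpha\rho_j}\le\theta^j$.

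(I) In the $j$th cycle, the dividends consist of a jump of at most $(\Delta Y_{\zeta_j})^+$, followed by the running supremum of $Y_{\zeta_j+\cdot}-Y_{\zeta_j}$. Discounted to time $\rho_{j-1}$, their conditional expectation is at most $\E(\xi_0+S)$. Summing over $j$ gives the upper bound. Positivity holds because $Y$ exceeds $b$ with positive probability. Applying the upper bound at time $\zeta_1$,
\[
\E_x\int e^{-\alpha t}dD^b_t\le\E\xi_{\zeta_1}+\E e^{-\alpha\zeta_1}\,\frac{\E(\xi_0+S)}{1-\theta}.
\]
This tends to $0$ as $b\to\infty$, since $\zeta_1=\inf\{t:Y_t+(I_t\vee x)>b\}\to\infty$.

(II) Let $N$ count the jumps of $Y$ below $-1$, and let $Y'$ be $Y$ without these jumps. Then $Y'$ is integrable and independent of $N$, and
\[
I^{[a]}_t\le aN_t+2(N_t+1)\sup_{s\le t}|Y'_s|.
\]
So $\Gamma(a,\infty)<\infty$.

Let $x=0$ and $\gamma=\E\int_{[0,\zeta_1]}e^{-\alpha t}dI^{[a]}_t$. The process $C^b$ equals $I$ on $[0,\zeta_1]$ and is constant on $[\zeta_1,\rho_1)$. Its jump at $\rho_1$ counts for at most $a$. Summing over cycles,
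\[
a+\gamma\le\Gamma(a,b)\le a+\frac{\gamma+\theta a}{1-\theta}=\frac{a+\gamma}{1-\theta}\le\frac{\Gamma(a,\infty)}{1-\theta}.
\]
After $\zeta_1$, the process $I$ does not increase before $\rho_1$. The strong Markov property at its next time of increase gives $\Gamma(a,\infty)\le a+\gamma+\theta\,\Gamma(a,\infty)$. This proves the lower bound.

(III) We have $\int e^{-\alpha t}dI_t=\int_0^\infty e^{-\alpha T_y}dy$. Up to a countable set, the levels $y$ with $Y_{T_y}<-y$ are those that $I$ crosses by a jump. Hence
\[
\Gamma(0,\infty)=\E\int e^{-\alpha t}dI^c_t=\int_0^\infty\E\big(e^{-\alpha T_y}1_{\{Y_{T_y}=-y\}}\big)\,dy.
\]
This is positive if and only if $Y$ creeps downwards.\qed

\begin{thebibliography}{99}
\bibitem{AWZ} B. Avanzi, B. Wong and J. Zhu. Balancing shareholder value and financial stability under a reduced-form liquidation model. arXiv:2606.28706, 2026.
\bibitem{AGAS} F. Avram, D. Goreac, R. Adenane and U. Solon. Optimizing dividends and capital injections limited by bankruptcy, and practical approximations for the Cram\'er--Lundberg process. arXiv:2102.10107, 2021.
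\bibitem{AGLW} F. Avram, D. Goreac, J. Li and X. Wu. Equity cost induced dichotomy for optimal dividends with capital injections in the Cram\'er--Lundberg model. \emph{Mathematics}, 9:931, 2021.
\bibitem{APP} F. Avram, Z. Palmowski and M. R. Pistorius. On the optimal dividend problem for a spectrally negative L\'evy process. \emph{Ann. Appl. Probab.}, 17:156--180, 2007.
\bibitem{BR} P. Bank and F. Riedel. Optimal consumption choice with intertemporal substitution. \emph{Ann. Appl. Probab.}, 11:750--788, 2001.
\bibitem{GK} L. Gajek and {\L}. Kuci\'nski. Complete discounted cash flow valuation. \emph{Insurance Math. Econom.}, 73:1--19, 2017.
\bibitem{GMRR} H. Gu\'erin, D. Mata, J.-F. Renaud and A. Roch. Optimization of capital injections and absolutely continuous dividend payments in a diffusion model. arXiv:2609.05440, 2026.
\bibitem{KLRS} {\L}. Kruk, J. Lehoczky, K. Ramanan and S. Shreve. An explicit formula for the Skorokhod map on $[0,a]$. \emph{Ann. Probab.}, 35:1740--1768, 2007.
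\bibitem{Ky} A. E. Kyprianou. \emph{Fluctuations of L\'evy Processes with Applications}. Second edition, Springer, 2014.
\bibitem{LL} K. Lindensj\"o and F. Lindskog. Optimal dividends and capital injection under dividend restrictions. arXiv:1902.06294, 2019.
\bibitem{LP} R. Loeffen and Z. Palmowski. Three-barrier optimal strategies for dividend-injection problem for spectrally negative L\'evy processes. arXiv:2612.48233, 2026.
\bibitem{LR} R. Loeffen and J.-F. Renaud. De Finetti's optimal dividends problem with an affine penalty function at ruin. \emph{Insurance Math. Econom.}, 46:98--108, 2010.
\bibitem{LZ} A. L{\o}kka and M. Zervos. Optimal dividend and issuance of equity policies in the presence of proportional costs. \emph{Insurance Math. Econom.}, 42:954--961, 2008.
\bibitem{No} K. Noba. On the optimality of double barrier strategies for L\'evy processes. \emph{Stochastic Process. Appl.}, 131:73--102, 2021.
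\bibitem{Pa} J. Paulsen. Optimal dividend payouts for diffusions with solvency constraints. \emph{Finance Stoch.}, 7:457--473, 2003.
\bibitem{Vi} V. Vigon. Votre L\'evy rampe-t-il? \emph{J. London Math. Soc.}, 65:243--256, 2002.
\bibitem{Wh} W. Whitt. \emph{Stochastic-Process Limits}. Springer, 2002.
\bibitem{ZY} J. Zhu and H. Yang. Optimal capital injection and dividend distribution for growth restricted diffusion models with bankruptcy. \emph{Insurance Math. Econom.}, 70:259--271, 2016.
\end{thebibliography}

\end{document}
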